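# Fixed tuning, growing grids and least conservative control of false discovery rates: sharp limits under weak dependence

Claude

*Autonomous unpublished manuscript*

**Summary.** Storey, Taylor and Siegmund showed that thresholding an estimate of the false discovery rate (FDR), with a fixed tuning parameter $\lambda$, gives asymptotic control under weak dependence. They suggested that a limit of these rules might be least conservative, and that $\lambda$ could be chosen from a grid that grows with the number $m$ of tests. We prove a converse to their theorem. Suppose that a procedure controls the FDR asymptotically for all weakly dependent triangular arrays. Then one fixed $\lambda$, used at level $\alpha+\varepsilon$, matches every limiting threshold of the procedure for independent samples from strictly concave $p$-value distributions, except thresholds that reject a proportion of at most $\varepsilon$. For these distributions we characterize the attainable thresholds, ignoring errors made when a vanishing proportion is rejected, and show that no least conservative procedure exists. For uniform null $p$-values with strong mixing coefficients $O(n^{-\gamma})$, an equally spaced grid may have $o(m^{\gamma/(\gamma+1)})$ points, and this rate is sharp. For almost sure conservative consistency, $m$ is replaced by $m/\log\log m$.

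*Keywords*: Complete class; Multiple comparisons; Proportion of true null hypotheses; Strong mixing; Weak dependence

## 1. Introduction

The procedure of Benjamini and Hochberg (1995) gains power when it is supplied with an estimate of the proportion $\pi_0$ of true null hypotheses. The least biased information about $\pi_0$ usually comes from the $p$-values nearest to 1. We ask how much of this information can be used when the tests are dependent.

Let $V(t)$, $S(t)$ and $R(t)$ count the null, the alternative and all $p$-values in $[0,t]$, and put $W(t)=m-R(t)$. The estimates of Storey (2002) are

$$\hat\pi_0(\lambda)=\frac{W(\lambda)}{m(1-\lambda)},\qquad \widehat{\rm FDR}_\lambda(t)=\frac{m\,\hat\pi_0(\lambda)\,t}{R(t)\vee1}.$$

The *$\lambda$-rule* rejects the $p$-values up to $\sup\{t\le1:\widehat{\rm FDR}_\lambda(t)\le\alpha\}$. Storey, Taylor and Siegmund (2004), hereafter STS, proved that it controls the FDR asymptotically if the empirical distributions converge and the limiting estimate falls below $\alpha$ somewhere. They called this convergence weak dependence.

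STS made two further suggestions. After their corollary 2, they raised the possibility that the least conservative thresholding procedure is a limit of $\lambda$-rules. In their Section 6, they expected their asymptotic results to survive when $\lambda$ is selected from a grid that grows at a suitable rate, slower than $m$.

We answer both questions. Theorem 1 shows that every procedure with the STS guarantee must keep $\widehat{\rm FDR}_\lambda$ below $\alpha+\varepsilon$ on average, for one fixed $\lambda$ and all strictly concave $p$-value distributions. Theorem 2 turns this into an exact description of what can be attained. The limit $\lambda\to1$ can be attained for all two-sided normal location mixtures at once, but not for all one-sided mixtures. Theorems 3 and 4 treat non-concave distributions and stationary sequences. Theorems 5–7 find how fast $\lambda$ may approach 1 under a polynomial mixing rate.

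Under independence there is no such obstacle. Neuvial (2013) analysed rules with $\lambda\to1$, building on Genovese and Wasserman (2004). Liang and Nettleton (2012) studied data-driven $\lambda$, and Gao and Roquain (2026) obtained finite sample control together with optimality among plug-in rules. Nie and Wu (2023) found the optimal limiting power in a known independent mixture model.

Under dependence, sufficient conditions for particular procedures were given by Farcomeni (2007), among others. The closest negative result that we know is that of Gontscharuk and Finner (2013). They showed that the Benjamini–Hochberg procedure can fail under weak dependence when the proportion of rejections vanishes. Theorem 1 applies to all procedures, and concerns a non-vanishing proportion of rejections.

Several of our tools have antecedents. One-sided inference about density functionals goes back to Donoho (1988), and counterexamples built on successive time scales appear in Adams and Nobel (1998). Doukhan *et al.* (1994) used long visits to rare sets to show that mixing conditions are sharp. Our version is a moving maximum process (Deheuvels, 1983).

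Section 2 states the results and Section 3 gives examples. Section 4 contains the finite sample lemmas and Section 5 the large sample proofs.

## 2. Procedures and main results

### 2.1. The worst case FDR

For each $m$ there are $m_0$ true and $m_1$ false null hypotheses. The $p$-values form a triangular array, which we call a *single sequence* if its rows are nested. The labels (true or false) may be fixed or random.

Let $\mathcal W$ be the class of arrays in which each null $p$-value satisfies $\Pr(p_i\le t)\le t$ given the labels and, almost surely,

$$m_0/m\to\pi_0\in(0,1),\qquad V(t)/m_0\to G_0(t),\qquad S(t)/m_1\to G_1(t)\qquad(0<t\le1).\tag{1}$$

Here $G_0$ and $G_1$ are continuous on $(0,1]$ and $0<G_0(t)\le t$, as in conditions (7)–(9) of STS. Let $\mathcal U\subset\mathcal W$ consist of the arrays with exactly uniform null $p$-values.

A *procedure* is any rule, possibly randomized, that selects hypotheses from the $p$-values. It makes $R$ rejections, of which $V$ are false. A *thresholding* procedure rejects $\{i:p_i\le T\}$. A procedure is *symmetric* if the law of $R$ given the $p$-values does not depend on their order. For a class $\mathcal C$ of arrays, define

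$${\rm FDR}^*(\mathcal C)=\sup_{\mathcal C}\ \sup_{\delta>0}\ \limsup_{m\to\infty}E[V/R;\ R\ge\delta m].$$

Every lower bound on ${\rm FDR}^*$ is also a lower bound on the worst limiting FDR. The restriction $R\ge\delta m$ plays the role of the side condition in theorem 4 of STS, and each $\lambda$-rule has ${\rm FDR}^*(\mathcal W)\le\alpha$. Our constructions use independent random labels. Conditioning on them and applying Fatou's lemma gives the same bounds for fixed labels.

Let $\mathcal G$ be the class of continuous, strictly concave distribution functions on $[0,1]$ with $G(0)=0$. Write $E_G$ for expectation under independent sampling from $G$. Put

$$\pi(\lambda,G)=\frac{1-G(\lambda)}{1-\lambda},\qquad \tau_\alpha(\lambda,G)=\sup\{t\le1:\pi(\lambda,G)\,t\le\alpha\,G(t)\}.$$

For $G\in\mathcal G$ these are the limits of $\hat\pi_0(\lambda)$ and of the threshold of the $\lambda$-rule. As $\lambda\uparrow1$, the first decreases to a limit $\bar\pi(G)$, and the second increases to

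$$\tau^*(G)=\sup\{t\le1:\bar\pi(G)\,t\le\alpha\,G(t)\}.$$

A procedure *reaches $\tau$ at $G$* if $p_{(R)}\ge\tau-o_P(1)$ under independent sampling from $G$, where $p_{(0)}=0$.

### 2.2. Control forces $\widehat{\rm FDR}_\lambda$ to be small for a fixed $\lambda$

**Theorem 1.** For every procedure and every $\delta>0$,

$$\lim_{\lambda\uparrow1}\ \limsup_{m\to\infty}\ \sup_{G\in\mathcal G}E_G[\widehat{\rm FDR}_\lambda(p_{(R)});\ R\ge\delta m]\le{\rm FDR}^*(\mathcal U).$$

For a symmetric procedure, the inequality with $\limsup_m$ and $\sup_G$ interchanged holds even when $\mathcal U$ is restricted to single sequences.

The order of the operations matters, since $\lambda$ is fixed before $G$ is chosen.

**Corollary 1.** Suppose that ${\rm FDR}^*(\mathcal U)\le\alpha$. For each $\varepsilon>0$ there is a $\lambda<1$ with the following property. Whenever the procedure reaches $\tau$ at some $G\in\mathcal G$ with $G(\tau)>\varepsilon$,

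$$\pi(\lambda,G)\,\tau\le(\alpha+\varepsilon)\,G(\tau),\qquad\text{and hence}\qquad\tau\le\tau_{\alpha+\varepsilon}(\lambda,G).$$

### 2.3. Penalized estimates reach every attainable threshold

A *penalty* is a non-increasing function $\omega:[0,1)\to[0,\infty)$ that tends to 0 as $\lambda\uparrow1$. Define

$$\check\pi(\lambda)=\inf_{s\le\lambda}\hat\pi_0(s),\qquad \hat v_\omega(t)=\sup_{\lambda<1}\{\check\pi(\lambda)t-\omega(\lambda)\},\qquad T_\omega=\sup\{t\le1:\hat v_\omega(t)\le\alpha R(t)/m\}.$$

**Theorem 2.** For every penalty, thresholding at $T_\omega$ gives ${\rm FDR}^*(\mathcal W)\le\alpha$. For any $\mathcal K\subset\mathcal G$ and $\tau:\mathcal K\to[0,1]$, the following are equivalent.

(a) Some procedure with ${\rm FDR}^*(\mathcal U)\le\alpha$ reaches $\tau(G)$ at every $G\in\mathcal K$.

(b) There is a penalty $\omega$ such that

$$\pi(\lambda,G)\,\tau(G)\le\alpha\,G\{\tau(G)\}+\omega(\lambda)\qquad\text{for all }G\in\mathcal K,\ \lambda<1.\tag{2}$$

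(c) There is a penalty $\omega$ such that $\liminf T_\omega\ge\tau(G)$ whenever $R(\cdot)/m$ converges pointwise to some $G\in\mathcal K$.

Any penalty satisfying (2) can be used in (c).

The rules $T_\omega$ therefore form a complete class for limiting thresholds on $\mathcal G$. In particular, $T_\omega$ reaches $\tau^*$ on $\mathcal K$ if $\omega(\lambda)$ bounds the bias $\pi(\lambda,G)-\bar\pi(G)$ there. When the bias is not uniformly small, the cost of reaching $\tau^*$ can be calculated exactly.

**Corollary 2.** Suppose that $\mathcal K\subset\mathcal G$, that $\tau^*<1$ on $\mathcal K$ and that $\inf_{\mathcal K}\tau^*>0$. Among procedures that reach $\tau^*$ throughout $\mathcal K$, the smallest value of ${\rm FDR}^*(\mathcal U)$, and of ${\rm FDR}^*(\mathcal W)$, is $\alpha\Gamma$, where

$$\Gamma=\lim_{\lambda\uparrow1}\ \sup_{G\in\mathcal K}\frac{\pi(\lambda,G)}{\bar\pi(G)}.$$

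Section 3.1 gives a class of normal mixtures with $\Gamma>1$. Hence no procedure with ${\rm FDR}^*(\mathcal U)\le\alpha$ matches all the $\lambda$-rules, and there is no least conservative procedure.

### 2.4. Interpolation accounts for the non-concave case

Without concavity, the estimate can be improved through the inequality $V(t)\le V(s)+R(t)-R(s)$ for $s\le t$. This interpolation is familiar from confidence bounds for false discoveries (Goeman *et al.*, 2021). Put

$$\hat V_\lambda(t)=\inf_{s\le t}\{m\,\check\pi(\lambda)s+R(t)-R(s)\}.$$

**Theorem 3.** A thresholding procedure with $\hat V_\lambda(T)\le\alpha R(T)$ for a fixed $\lambda$ has ${\rm FDR}^*(\mathcal W)\le\alpha$. Conversely, let $\mathcal K$ be a set of continuous distribution functions with $G(0)=0$ and $G(t)\ge t$, compact in the uniform norm. For every thresholding procedure and $\delta>0$,

$$\lim_{\lambda\uparrow1}\ \limsup_{m\to\infty}\ \sup_{G\in\mathcal K}E_G[\hat V_\lambda(T)/R;\ R\ge\delta m]\le{\rm FDR}^*(\mathcal W).$$

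### 2.5. The obstacle persists for stationary sequences

The strong mixing coefficient $a(n)$ of a sequence is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$. Here $A$ depends on the terms up to some index $j$, and $B$ on the terms from $j+n$ onwards. The sequence is strongly mixing if $a(n)\to0$.

**Theorem 4.** Let $0<\theta<\pi_0<1$. Let $G_1\in\mathcal G$ satisfy $\bar\pi(G_1)=0$ and $G_1(t)/t\to\infty$ as $t\downarrow0$. Suppose that a symmetric thresholding procedure reaches $\tau^*(G)$ at every $G\in\mathcal G$ with $\bar\pi(G)=\theta$. Then there is a stationary, strongly mixing single sequence in $\mathcal U$, with parameters $\pi_0$ and $G_1$, for which

$$\limsup_{m\to\infty}{\rm FDR}\ge\pi_0\min(1,\alpha/\theta).$$

This covers every rule that plugs in a symmetric estimate that is consistent for $\bar\pi(G)$ under independence.

### 2.6. The mixing rate determines how fast the grid may grow

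For $0<\gamma<\infty$, let $\mathcal U_\gamma$ consist of the arrays in $\mathcal U$ whose null $p$-values, given the labels, have $a(n)\le Cn^{-\gamma}$ for some constant $C$ not depending on $m$. For $\gamma=\infty$ we require $a(n)=0$ for $n\ge C$, which includes independent consecutive blocks of bounded size. Put

$$\kappa=\frac{1}{1+1/\gamma}.$$

Let $K_m\ge2$ be integers tending to $\infty$.

**Theorem 5.** Let $\hat\lambda\in[0,1-1/K_m]$ depend on the data in any way.

(a) If $K_m=o(m^\kappa)$, the $\hat\lambda$-rule has ${\rm FDR}^*(\mathcal U_\gamma)\le\alpha$.

(b) If $K_m=o\{(m/\log\log m)^\kappa\}$, then for every single sequence in $\mathcal U_\gamma$ and every $\delta>0$,

$$\liminf_{m\to\infty}\ \inf_{t\ge\delta}\left\{\widehat{\rm FDR}_{\hat\lambda}(t)-\frac{V(t)}{R(t)\vee1}\right\}\ge0\qquad\text{almost surely.}$$

For independent $p$-values this follows from classical ratio limit theorems (Wellner, 1978).

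Now take the grid $\{0,1/K_m,\ldots,1-1/K_m\}$; STS used $K_m=20$. Their automatic choice $\hat\lambda$ minimizes the mean squared distance from the bootstrap versions of $\hat\pi_0(\lambda)$ to the smallest estimate on the grid. We resolve ties in favour of the largest $\lambda$.

**Theorem 6.** Fix $\pi_0\in(0,1)$ and a continuous distribution function $G_1$ with $G_1(t)\ge t$. In each of the following cases there is a stationary, strongly mixing single sequence in $\mathcal U$, with these parameters, on which the automatic rule behaves as stated.

(a) If $K_m\ne o(m^\kappa)$ and $\varepsilon>0$, the sequence lies in $\mathcal U_\gamma$ and $\limsup{\rm FDR}\ge\pi_0-\varepsilon$.

(b) If $K_m\ge c(m/\log\log m)^\kappa$ for some $c>0$ and all large $m$, the sequence lies in $\mathcal U_\gamma$ and, almost surely, $\hat\pi_0(\hat\lambda)=0$ infinitely often.

(c) However slowly $K_m\to\infty$, the sequence can be chosen so that ${\rm FDR}\to\pi_0$.

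The exponent $\kappa$ also limits every other procedure. Write

$$D_m(G)=E_G[\,m\,p_{(R)}/R;\ R\ge\delta m].$$

Then $\pi(\lambda,G)D_m(G)$ is the expectation in theorem 1, with $\hat\pi_0(\lambda)$ replaced by its mean.

**Theorem 7.** If $0<1-\lambda_m=O(m^{-\kappa})$, then for every procedure and $\delta>0$,

$$\limsup_{m\to\infty}\ \sup_{G\in\mathcal G}\pi(\lambda_m,G)\,D_m(G)\le{\rm FDR}^*(\mathcal U_\gamma).$$

Thus every procedure that is valid on $\mathcal U_\gamma$ must carry the bias of a window of width $O(m^{-\kappa})$ at 1. By theorem 5, every window of larger order is safe.

## 3. Examples

### 3.1. One-sided normal tests

Let $\Psi_\mu(t)=\Phi\{\Phi^{-1}(t)+\mu\}$. Fix $\theta\in(\alpha,0.8)$ and consider the class

$$G(t)=\theta t+(0.8-\theta)\Psi_\mu(t)+0.2\,\Psi_2(t),\qquad0<\mu\le1.$$

Here $\bar\pi(G)=\theta$ and $\tau^*<1$. Also $\tau^*$ is bounded away from 0, because $\Psi_2(t)/t\to\infty$. For fixed $\lambda$, $\pi(\lambda,\Psi_\mu)\uparrow1$ as $\mu\downarrow0$, so $\Gamma=0.8/\theta$. With $\theta=0.4$, the least worst case FDR of a procedure that reaches $\tau^*$ on this class is exactly $2\alpha$.

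If instead all effects are at least $\mu_0>0$, the bias is at most $\omega(\lambda)=\pi(\lambda,\Psi_{\mu_0})$. Then $T_\omega$ reaches $\tau^*$ with no loss of control.

### 3.2. Two-sided normal tests

For a mixing distribution $\rho$ of the means, the $p$-value density is

$$g(t)=\int e^{-\mu^2/2}\cosh(\mu z_t)\,d\rho(\mu),\qquad z_t=\Phi^{-1}(1-t/2).$$

For $0\le z\le1$ we have $\cosh(\mu z)-1\le z^2\cosh\mu\le z^2e^{\mu^2/2}$. The bias is therefore at most $\omega(\lambda)=\min(1,z_\lambda^2)$, whatever $\rho$ is.

With this one penalty, $T_\omega$ asymptotically matches every $\lambda$-rule at every mixture with $\rho(\{0\})<1$, under any weak dependence. It retains ${\rm FDR}^*(\mathcal W)\le\alpha$ when the normal model is wrong.

### 3.3. A non-concave distribution

Let $G$ be piecewise linear through $(0,0)$, $(0.01,0.2)$, $(0.2,0.238)$ and $(1,1)$, and let $\alpha=0.05$. The minimum of $\pi(\lambda,G)$ is $80/99$, attained at $\lambda=0.01$. The best $\lambda$-rule has limiting threshold about 0.0124. The largest threshold allowed by $\hat V_{0.01}$ tends to about 0.0201. Concavity therefore cannot be dropped from corollary 1.

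## 4. Finite sample proofs

For an independent sample from $G$, put $\Delta=\sup_t|R(t)/m-G(t)|$. Massart (1990) proved that $\Pr(\Delta>x)\le2e^{-2mx^2}$, so $E\Delta\le m^{-1/2}$.

The first lemma relabels such a sample. Let $G\in\mathcal G$ have density $g$, and let $0<\pi_0\le\lambda\,\pi(\lambda,G)$. By concavity, $g\ge\pi(\lambda,G)\ge\pi_0/\lambda$ on $(0,\lambda)$. So there is a law $Q$ for a labelled $p$-value with marginal $G$, null probability $\pi_0$ and null distribution uniform on $(0,\lambda)$. Put $f=\min(1,\pi_0/g)$ and

$$Z=\frac{\mathbf 1\{R\ge\delta m\}}{R\vee1}\Big\{\sum_{i\le R}f(p_{(i)})-W(\lambda)\Big\}.$$

**Lemma 1.** For every procedure applied to an independent sample from $Q$,

$$E[V/R;\ R\ge\delta m]\ \ge\ E_GZ\ \ge\ \pi_0D_m(G)-2(1-\lambda+m^{-1/2})/\delta .$$

*Proof.* Condition on the $p$-values and the rejection set. A hypothesis with $p_i\le\lambda$ is null with probability $\pi_0/\{\lambda g(p_i)\}\ge f(p_i)$. Since $f$ is non-decreasing and at most 1, the conditional mean of $V$ is at least $\sum_{i\le R}f(p_{(i)})-W(\lambda)$. This gives the first inequality.

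The function $f\mathbf 1_{[0,t]}$ is a mixture of indicators of intervals. Hence, for all $t$,

$$\frac1m\sum_{p_i\le t}f(p_i)\ge\int_0^t\min(g,\pi_0)-2\Delta\ge\pi_0t-(1-\lambda)-2\Delta .$$

Take $t=p_{(R)}$ and use $E_GW(\lambda)\le m(1-\lambda)$. □

Next we construct uniform variables that seldom come near 1 but then stay for a long time. Let $L:(0,\infty)\to\{1,2,\ldots\}$ be non-increasing. At each integer $j$, independently, generate a Poisson process of marks $x>0$ with intensity $dx/L(x)$. The point $(j,x)$ *covers* $i$ if $j\le i<j+L(x)$. Put $U_i=e^{-X_i}$, where $X_i$ is the least mark that covers $i$. Define $U_i^y$ in the same way from the marks greater than $y$.

**Lemma 2.** The sequence $(U_i)$ is stationary and strongly mixing, with uniform marginals and

$$a(n)\le{\rm Leb}\{x:L(x)>n\}.$$

The sequence $(U_i^y)$ is finitely dependent, with marginals uniform on $(0,e^{-y})$. It is independent if $L=1$ on $(y,\infty)$. The expected number of points with mark at most $y$ that cover one of $1,\ldots,m$ is at most

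$$y+my/L(y).\tag{3}$$

If there is no such point, then $U_i=U_i^y<e^{-y}$ for all $i\le m$.

*Proof.* A mark $x$ can cover $i$ from $L(x)$ sites. The marks covering $i$ therefore form a Poisson process of unit rate, which gives the marginals. Marks greater than $y$ cover at most $L(y+)$ indices, which gives the statements about the dependence of $(U_i^y)$.

The variables $U_i$, $i\le0$, depend only on points with $j\le0$. The variables $U_i$, $i\ge n$, are unchanged when those points are deleted, unless one of them covers $n$. So $a(n)$ is at most the probability of this exception, which is at most

$$\int\frac{\{L(x)-n\}_+}{L(x)}\,dx\le{\rm Leb}\{L>n\}\to0.$$

Finally, the expected number in (3) equals $\int_0^y\{m+L(x)-1\}/L(x)\,dx$, and $L(x)\ge L(y)$ for $x\le y$. □

The last lemma limits this behaviour under a mixing condition.

**Lemma 3.** Let $U_1,\ldots,U_n$ be any uniform variables with mixing coefficients $a(\cdot)$, and put $N(x)=\#\{i:U_i>1-x\}$. For $h,\varepsilon\in(0,1)$ and each integer $q\ge1$,

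$$\Pr\{N(x)<(1-\varepsilon)nx\text{ for some }x\in[h,1]\}\le C_\varepsilon\Big\{\Big(\frac q{nh}\Big)^{1/2}+\frac{a(q)}h\Big\}.\tag{4}$$

Under the mixing condition of $\mathcal U_\gamma$, this probability tends to 0 as $nh^{1/\kappa}\to\infty$.

*Proof.* Let $I_i=\mathbf 1\{U_i>1-x\}$ and $Y_i=E(I_i\mid U_j,\ j\le i-q)$. Then

$$E|Y_i-x|=2\,{\rm cov}(\mathbf 1\{Y_i>x\},I_i)\le2a(q).$$

The variables $I_i-Y_i$ have second moments at most $x$, and are orthogonal at lags of $q$ or more. Therefore

$$E|N(x)-nx|\le(2qnx)^{1/2}+2n\,a(q).$$

If the event in (4) occurs, then $N(x_j)<(1-\varepsilon/2)nx_j$ at one of the points $x_j=h(1-\varepsilon/2)^{-j}\le1$, $j\ge0$. Markov's inequality and summation of two geometric series give (4).

For the last statement, put $M=nh^{1/\kappa}$ and $q=\lceil h^{-1/\gamma}M^{1/2}\rceil$. Then $q/(nh)\le2M^{-1/2}$ for $M\ge1$. Also $a(q)/h\le CM^{-\gamma/2}$ if $\gamma<\infty$, and $a(q)=0$ for large $M$ if $\gamma=\infty$. □

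## 5. Large sample proofs

We begin by placing relabelled samples inside a weakly dependent array.

**Lemma 4.** Let $\lambda_k\to1$ with $\lambda_k<1$, let $m_k\uparrow\infty$ and let $\pi_0\in(0,1)$. Let $F_{0k}$ and $F_{1k}$ be continuous distribution functions with $F_{0k}(t)\le t/\lambda_k$. Suppose that they converge on $(0,1]$ to continuous functions $G_0>0$ and $G_1$. Let $Q_k$ be the labelled law with null probability $\pi_0$ and these null and alternative distributions.

After passing to a subsequence, there is an array in $\mathcal W$ whose row $m_k$ equals an independent sample from $Q_k$ with probability tending to 1. The array lies in $\mathcal U$ if each $F_{0k}$ is uniform on $(0,\lambda_k)$. If in addition $1-\lambda_k=O(m_k^{-\kappa})$, then for any $\varepsilon>0$ it can be taken in $\mathcal U_\gamma$, with the probability eventually at least $1-\varepsilon$.

*Proof.* Put $y_k=-\log\lambda_k$. For row $m_k$, apply lemma 2 with $L=L_k$ on $(0,y_k]$ and $L=1$ elsewhere. Draw the labels and the alternative $p$-values independently. Give a null hypothesis the $p$-value $F_{0k}^{-1}(U_i/\lambda_k)$ if $U_i<\lambda_k$, and $U_i$ otherwise. This is at least $U_i$, and it equals $U_i$ in the uniform case.

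Replacing $U_i$ by $U_i^{y_k}$ yields an independent sample from $Q_k$. The two rows differ with probability at most $y_k+m_ky_k/L_k$. For $L_k=m_k$ this is $2y_k\to0$.

For the last assertion take $L_k=\lceil Ay_k^{-1/\gamma}\rceil$. Then $a(n)\le(A/n)^\gamma$ if $\gamma<\infty$, and $a(n)=0$ for $n\ge A$ if $\gamma=\infty$. Also $m_ky_k/L_k\le m_ky_k^{1/\kappa}/A<\varepsilon/2$ when $A$ is large.

In both cases the expected proportion of coordinates that differ is at most $1-\lambda_k$. So (1) holds in probability along $m_k$. Pass to a subsequence on which it holds almost surely at rational $t$, and hence at all $t$. Fill the other rows with independent samples from the limiting model, putting any mass $G_1(0+)$ at 0. They satisfy (1) by Hoeffding's inequality and the Borel–Cantelli lemma. □

For the positive results, note that the convergence of $V(t)/m$ in (1) is uniform and that $W(s)\ge m_0-V(s)$. Thus, in $\mathcal W$ and for fixed $\lambda$, almost surely,

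$$\sup_t\{V(t)/m-\pi_0t\}\le o(1),\qquad\check\pi(\lambda)\ge\pi_0-o(1).\tag{5}$$

By bounded convergence, ${\rm FDR}^*\le\alpha$ on any class in which $V\le\alpha R+o_P(m)$.

### 5.1. Proof of theorems 1 and 7

For fixed $\lambda$, the expectation in theorem 1 is within $m^{-1/2}/\{\delta(1-\lambda)\}$ of $\pi(\lambda,G)D_m(G)$. The latter is non-increasing in $\lambda$, so the limit exists.

Let $\ell$ be the left-hand side in either theorem, and assume that $\ell>0$. Choose $\lambda_k\to1$, $m_k\uparrow\infty$ and $G^k\in\mathcal G$ such that

$$\pi(\lambda_k,G^k)\,D_{m_k}(G^k)\to\ell .$$

For theorem 7, $\lambda_k$ is the given value at sample size $m_k$.

By Helly's theorem we may assume that $G^k$ converges on $(0,1]$. The limit is concave and lies between $t$ and 1, so it is continuous there. We may also assume that $\pi(\lambda_k,G^k)\to\pi$, and $\pi>0$ because $D_m\le1/\delta$.

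Fix $\pi_0\in(0,\pi)$. For large $k$ we have $\pi_0\le\lambda_k\pi(\lambda_k,G^k)$, so the law $Q_k$ of lemma 1 exists. Lemmas 1 and 4 give ${\rm FDR}^*(\mathcal U)\ge\pi_0\ell/\pi$. In the setting of theorem 7 they give ${\rm FDR}^*(\mathcal U_\gamma)\ge\pi_0\ell/\pi-\varepsilon$. Let $\pi_0\uparrow\pi$ and $\varepsilon\downarrow0$.

It remains to treat symmetric procedures and single sequences. Let $\ell$ now be the limit with the operations interchanged, and put $D(G)=\limsup_mD_m(G)$. Choose $\lambda_k\ge1-2^{-k}$ and $G^k$ with $\pi(\lambda_k,G^k)D(G^k)\to\ell$. Obtain $\pi$, $\pi_0$ and $Q_k$ as before.

Form a sequence of independent blocks $m_{k-1}<i\le m_k$. Block $k$ is an independent sample from $Q_k$, except that with probability $1-\lambda_k$ all its null $p$-values are redrawn independently and uniformly on $(\lambda_k,1)$. Each null $p$-value is then uniform on $(0,1)$. Almost surely only finitely many blocks are redrawn, so the strong law gives (1) for any block lengths.

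We choose the lengths inductively. Fix $n=m_{k-1}$, and condition on block $k$ not being redrawn. With $Z$ defined from $G^k$ and $\lambda_k$, the first step of lemma 1 gives

$$E[V/R;\ R\ge\delta m]\ge EZ-n/(\delta m)\qquad\text{at }m=m_k.$$

By symmetry, $EZ$ depends only on the law of the order statistics. Since $G^k$ has a positive density, the first $n$ $p$-values have a density $r$ relative to an independent sample from $G^k$. The likelihood ratio of the $m$ order statistics is the average of $r$ over all ordered $n$-tuples of distinct observations. This is a $U$-statistic with an integrable kernel, so it converges in $L^1$ to its mean 1 (Berk, 1966).

As $|Z|\le1/\delta$, it follows that $EZ-E_{G^k}Z\to0$ when $m\to\infty$. By lemma 1 we can choose $m_k$ so that the conditional expectation of $(V/R)\mathbf 1\{R\ge\delta m_k\}$ is at least

$$\pi_0D(G^k)-2(1-\lambda_k)/\delta-1/k.$$

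The conditioning event has probability $\lambda_k\to1$, and we conclude as before. □

### 5.2. Proof of theorem 2 and the corollaries

If a procedure reaches $\tau$ at $G$ and $G(\tau)>\delta$, then $\liminf D_m(G)\ge\tau/G(\tau)$, because $t/G(t)$ is increasing. Theorem 1 with $\delta=\varepsilon$ now gives corollary 1.

The function $\hat v_\omega$ is continuous and $R(\cdot)$ is non-decreasing, so $T_\omega$ satisfies the inequality that defines it. By (5), for every fixed $\lambda$,

$$V(T_\omega)/m\le\check\pi(\lambda)T_\omega+o(1)\le\alpha R(T_\omega)/m+\omega(\lambda)+o(1).$$

Letting $\lambda\uparrow1$ proves that ${\rm FDR}^*(\mathcal W)\le\alpha$. In particular, (c) implies (a).

Assume (a), and write $\tau=\tau(G)$. Given $\varepsilon$, take $\lambda$ from corollary 1. Then $\pi(\lambda,G)\tau\le\alpha G(\tau)+\varepsilon$ when $G(\tau)>\varepsilon$. The same holds when $G(\tau)\le\varepsilon$, since $\pi(\lambda,G)\tau\le\tau\le G(\tau)$. Hence

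$$\omega(\lambda)=\sup_{G\in\mathcal K}\{\pi(\lambda,G)\tau-\alpha G(\tau)\}_+$$

is a penalty, which proves (b).

Assume (b), and suppose that $R(\cdot)/m\to G\in\mathcal K$. Take $0<t<\tau$. By (2), for all $\lambda$,

$$\pi(\lambda,G)t-\omega(\lambda)\le(t/\tau)\{\pi(\lambda,G)\tau-\omega(\lambda)\}\le\alpha t\,G(\tau)/\tau.$$

Fix $\lambda_0<1$. On $[0,\lambda_0]$, $\check\pi(\lambda)\to\pi(\lambda,G)$ uniformly. For $\lambda>\lambda_0$ we have $\check\pi(\lambda)t-\omega(\lambda)\le\check\pi(\lambda_0)t$. Therefore

$$\limsup\hat v_\omega(t)\le\alpha t\,G(\tau)/\tau+\omega(\lambda_0).$$

By strict concavity, the right-hand side is less than $\alpha G(t)$ when $\lambda_0$ is near 1. So $T_\omega\ge t$ eventually, which proves (c).

For corollary 2, apply theorem 2 at a level $\alpha'$ to the function $\tau^*$. Since $\bar\pi(G)\tau^*=\alpha G(\tau^*)$, condition (b) becomes

$$\lim_{\lambda\uparrow1}\ \sup_{G\in\mathcal K}G(\tau^*)\{\alpha\,\pi(\lambda,G)/\bar\pi(G)-\alpha'\}\le0.$$

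As $G(\tau^*)$ is bounded away from 0, this holds exactly when $\alpha'\ge\alpha\Gamma$. □

### 5.3. Proof of theorem 3

The interpolation inequality and (5) give $V(t)\le\hat V_\lambda(t)+o(m)$ uniformly in $t$. This proves the first assertion.

For the converse, put $b=\min_{s\le\lambda}\pi(s,G)$ and

$$\nu(t)=\min_{s\le t}\{bs+G(t)-G(s)\}=G(t)-\max_{s\le t}\{G(s)-bs\}.$$

Then $|\hat V_\lambda/m-\nu|\le\{2+1/(1-\lambda)\}\Delta$, so we may replace $\hat V_\lambda$ by $m\nu$.

Both $\nu$ and $G-\nu$ are continuous and non-decreasing, and $\nu(t)\le bt$. Also $\nu(1)\ge\lambda b$, because $bs+1-G(s)$ is at least $b$ for $s\le\lambda$ and at least $\lambda b$ for $s>\lambda$. Thus, if $0<\pi_0\le\lambda b$,

$$F_0=\nu/\nu(1),\qquad F_1=(G-\pi_0F_0)/(1-\pi_0)$$

are distribution functions, with $\nu(t)/b\le F_0(t)\le t/\lambda$.

Let $\ell>0$ be the left-hand side of the assertion, and choose $\lambda_k$, $m_k$ and $G^k\in\mathcal K$ that approach it. We may assume that $G^k$ converges uniformly and that $b_k\to b>0$. Then $\nu_k$ converges uniformly to a continuous function that is positive on $(0,1]$.

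Fix $\pi_0\in(0,b)$ and apply lemma 4. In an independent sample from $Q_k$, uniformly in $t$,

$$V(t)/m_k=\pi_0F_{0k}(t)+o_P(1)\ge\pi_0\nu_k(t)/b_k-o_P(1).$$

Hence ${\rm FDR}^*(\mathcal W)\ge\pi_0\ell/b$. Let $\pi_0\uparrow b$. □

### 5.4. Proof of theorem 4

Put $G(t)=\pi_0t+(1-\pi_0)G_1(t)$ and $\tau=\sup\{t\le1:\theta t\le\alpha G(t)\}$. Then $\tau>0$ and $\tau/G(\tau)=\min(1,\alpha/\theta)$. Define the cells $J_j=(1-2^{1-j},1-2^{-j}]$ for $j\ge1$, and put $y_k=-\log(1-2^{-k})$.

Take $(U_i)$ from lemma 2, with $L$ to be chosen. Independently assign each hypothesis one of three types, and draw the $p$-values conditionally independently.

(i) With probability $1-\pi_0$ it is an alternative, with distribution $G_1$.

(ii) With probability $\theta$ it is null, with a $p$-value uniform on $(0,1)$.

(iii) With probability $\pi_0-\theta$ it is null, with a $p$-value uniform on the cell containing $U_i$.

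This sequence is stationary and strongly mixing, and it lies in $\mathcal U$ by the ergodic theorem.

Its *$k$th truncation* uses $U_i^{y_k}$ in place of $U_i$. The truncation depends on $L$ only through $(y_k,\infty)$, and has marginal distribution

$$G^k(t)=(1-\pi_0)G_1(t)+\theta t+(\pi_0-\theta)\min\{1,t/(1-2^{-k})\}.$$

We have $G^k\in\mathcal G$, $\bar\pi(G^k)=\theta$ and $G^k\ge G$. So the procedure reaches $\tau$ at $G^k$.

We claim that, for fixed $k$, the order statistics of the truncation are contiguous to those of an independent sample from $G^k$. Use $k+2$ categories: alternative, null in one of $J_1,\ldots,J_k$, and null above $1-2^{-k}$. Given the category counts, the order statistics have the same law in both models. It suffices to compare the counts.

In the truncation the counts have the multinomial mean, and have variances $O(m)$ by finite dependence. Condition on the indices and categories of the hypotheses of type (iii). The other hypotheses contribute a multinomial vector whose $k+2$ probabilities are all positive. Their number is at least a constant times $m$, outside an event of exponentially small probability. Each count vector therefore has probability $O(m^{-(k+1)/2})$.

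In the independent model, Stirling's formula gives a lower bound of the same order, uniformly within distance $Cm^{1/2}$ of the mean for each fixed $C$. Chebyshev's inequality now proves the claim. By symmetry, $p_{(R)}\ge\tau-o_P(1)$ also holds in the truncation.

Set $L=1$ on $(y_1,\infty)$. Once $L$ is defined on $(y_k,\infty)$, choose $m_k$, larger than the earlier choices, such that $\Pr(p_{(R)}<\tau-1/k)\le1/k$ in the $k$th truncation at sample size $m_k$. Then set $L=m_k$ on $(y_{k+1},y_k]$.

By (3), the first $m_k$ terms of the full sequence agree with the truncation with probability at least $1-2y_k$. So $T\ge\tau-o_P(1)$ along $m_k$. Finally, $V(t)/R(t)$ converges uniformly on $[\tau/2,1]$ to the increasing function $\pi_0t/G(t)$, which gives the bound. □

### 5.5. Proof of theorem 5

Condition on the labels. For (a), apply lemma 3 to the null $p$-values with $h=1/K_m$. It gives $\hat\pi_0(\hat\lambda)\ge\pi_0-o_P(1)$. By (5), the threshold $T$ of the rule satisfies

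$$V(T)\le m\hat\pi_0(\hat\lambda)T+o_P(m)\le\alpha R(T)+o_P(m).$$

For (b), by (5) it suffices to show that $\liminf\hat\pi_0(\hat\lambda)\ge\pi_0$ almost surely. Fix $\varepsilon\in(0,1)$ and put $n_j=\lfloor(1+\varepsilon)^j\rfloor$. For large $j$, let $h_j$ be the least value of $1/K_m$ over those $m$ with $n_j\le m_0<n_{j+1}$.

From the first $n_j$ null $p$-values form $B=\lceil\log j\rceil$ consecutive blocks of length $b=\lfloor n_j/B\rfloor$. The assumption on $K_m$ gives $bh_j^{1/\kappa}\to\infty$. Call a block *bad* if the event in (4) occurs in it, with $n=b$ and $h=h_j$. By lemma 3, each block is bad with probability at most some $\eta_j\to0$.

If at least $\varepsilon B$ blocks are bad, then there are $r=\lceil\varepsilon B/2\rceil$ bad blocks of which no two are adjacent. Repeated use of the definition of $a(\cdot)$ bounds the probability of this by

$$2^B\{\eta_j^{\,r}+B\,a(b)\}.$$

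This is summable in $j$. Indeed, $2^B\le2j$, $\eta_j^{\,r}\le j^{-3}$ eventually, and $a(b)$ decreases at least geometrically.

Almost surely, then, for all large $j$ and all $x\ge h_j$, at least $(1-\varepsilon)^2Bbx$ of these null $p$-values exceed $1-x$. Hence

$$\liminf\hat\pi_0(\hat\lambda)\ge\pi_0(1-\varepsilon)^2/(1+\varepsilon).$$

Let $\varepsilon\downarrow0$. □

### 5.6. Proof of theorem 6

Take $(U_i)$ from lemma 2 and independent labels. Put $p_i=U_i$ for a null hypothesis and $p_i=G_1^{-1}(U_i)\le U_i$ for an alternative. This stationary, strongly mixing sequence lies in $\mathcal U$.

Let $y_m=-\log(1-1/K_m)\le2/K_m$. Let $A_m$ be the event that no point with mark at most $y_m$ covers any of $1,\ldots,m$. On $A_m$ no $p$-value exceeds $1-1/K_m$. The estimate at this grid point then vanishes, as do all its bootstrap versions and its estimated mean squared error. So $\hat\pi_0(\hat\lambda)=0$ and every hypothesis is rejected. By (3),

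$${\rm FDR}\ge\pi_0-y_m-my_m/L(y_m).$$

For (c), take $L(x)=\max[\{1\}\cup\{m:y_m\ge x\}]$. Then $L(y_m)\ge m$, so ${\rm FDR}\ge\pi_0-2y_m$ and $\Pr(A_m)\to1$. Hence ${\rm FDR}\to\pi_0$.

For (a) and (b), take $L(x)=\lceil Ax^{-1/\gamma}\rceil$. By lemma 2 the sequence lies in $\mathcal U_\gamma$, and

$$my_m/L(y_m)\le m(2/K_m)^{1/\kappa}/A.$$

In case (a), a large $A$ makes this less than $\varepsilon$ along a subsequence.

In case (b), choose $A$ to make it at most $\frac12\log\log m$ for large $m$, and put $m_k=\lfloor e^{k^2}\rfloor$. Count the points $(j,x)$ with $m_{k-1}<j\le m_k$ and $x\le y_{m_k}$. These counts are independent Poisson variables, with means at most $\log k$ for large $k$. Each is 0 with probability at least $1/k$, so almost surely infinitely many are 0.

Any other point that prevents $A_{m_k}$ covers one of $1,\ldots,m_{k-1}$. By (3), the expected number of such points is at most

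$$y_{m_k}+(m_{k-1}/m_k)\log k,$$

which is summable. Thus $A_{m_k}$ occurs infinitely often, almost surely. □

## 6. Discussion

STS showed that conservative estimation of the FDR leads to control under weak dependence. Theorems 1 and 3 reverse this implication. For strictly concave distributions, rules with fixed $\lambda$ come uniformly close to everything that their assumptions permit, in the sense of corollary 1.

Reaching the limit $\lambda\to1$ requires further information. A bound on the bias suffices by theorem 2, and an incorrect bound costs only power. A polynomial mixing rate suffices by theorem 5, but an incorrect rate can cost control.

Our results are asymptotic. They do not address errors made when a vanishing proportion of hypotheses is rejected. For single sequences, theorems 1 and 4 cover symmetric procedures only. We have not determined the attainable thresholds when validity is required only for stationary single sequences, although theorem 4 shows that a symmetric thresholding procedure cannot then reach $\tau^*$ throughout $\mathcal G$.

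## References

Adams, T. M. and Nobel, A. B. (1998) On density estimation from ergodic processes. *Ann. Probab.*, **26**, 794–804.

Benjamini, Y. and Hochberg, Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc.* B, **57**, 289–300.

Berk, R. H. (1966) Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, **37**, 51–58.

Deheuvels, P. (1983) Point processes and multivariate extreme values. *J. Multiv. Anal.*, **13**, 257–272.

Donoho, D. L. (1988) One-sided inference about functionals of a density. *Ann. Statist.*, **16**, 1390–1420.

Doukhan, P., Massart, P. and Rio, E. (1994) The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **30**, 63–82.

Farcomeni, A. (2007) Some results on the control of the false discovery rate under dependence. *Scand. J. Statist.*, **34**, 275–297.

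Gao, Z. and Roquain, E. (2026) On min-Storey estimators for multiple testing and conformal novelty detection. *Preprint* arXiv:2603.17984.

Genovese, C. and Wasserman, L. (2004) A stochastic process approach to false discovery control. *Ann. Statist.*, **32**, 1035–1061.

Goeman, J. J., Hemerik, J. and Solari, A. (2021) Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.*, **49**, 1218–1238.

Gontscharuk, V. and Finner, H. (2013) Asymptotic FDR control under weak dependence: a counterexample. *Statist. Probab. Lett.*, **83**, 1888–1893.

Liang, K. and Nettleton, D. (2012) Adaptive and dynamic adaptive procedures for false discovery rate control and estimation. *J. R. Statist. Soc.* B, **74**, 163–182.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**, 1269–1283.

Neuvial, P. (2013) Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.*, **14**, 1423–1459.

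Nie, Y. and Wu, Y. (2023) Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. *Preprint* arXiv:2302.06809.

Storey, J. D. (2002) A direct approach to false discovery rates. *J. R. Statist. Soc.* B, **64**, 479–498.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Statist. Soc.* B, **66**, 187–205.

Wellner, J. A. (1978) Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Geb.*, **45**, 73–88.
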